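# Adaptation beyond the order of the splines: tensor-product spline priors with covariates on curves and manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the conditionally Gaussian tensor-product spline prior of De Jonge and Van Zanten when the covariates lie on an unknown submanifold of $[0,1]^d$. With splines of a fixed order $q$, this prior is known to adapt to smoothness levels up to $q$. We show that curvature of the design raises this limit exponentially in $d$. On a generic arc in dimension $d\ge3$, the posterior attains the univariate minimax rate, up to a logarithm, at every $r$-smooth function if and only if $r\le q^{d-1}+q-1$. Beyond this level a power of the sample size is lost, whatever the prior on the number of knots. On a generic manifold of dimension $k$ the limit lies between $q^{\lfloor d/k\rfloor-2}$ and $(k!\,q^d)^{1/k}$. A single prior achieves these rates, without knowledge of the smoothness, the manifold or its dimension.

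**AMS subject classifications:** Primary 62G20; secondary 41A15, 62C10.

**Keywords and phrases:** Tensor-product splines, posterior contraction rate, adaptive estimation, approximation order, regression on manifolds.

## 1. Introduction

A nonparametric prior is usually judged by the range of smoothness levels over which its posterior contracts at the optimal rate. For priors built from splines, this range is tied to the order of the splines, since a piecewise polynomial of low degree cannot exploit many derivatives.

De Jonge and Van Zanten [2] construct a prior on functions of $d$ variables from tensor-product splines of a fixed order $q$. They cut the unit cube into $M^d$ equal cells, with $M$ random, and give the B-splines independent standard Gaussian coefficients. For an $r$-smooth truth they obtain the rate $(n/\log n)^{-r/(2r+d)}$, provided that $r\le q$, and they describe this proviso as the cost of fixing the order. The same restriction appears in later work on spline priors, such as that of Belitser and Serra [1], Shen and Ghosal [15] and Yoo and Ghosal [20].

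It is also pointed out in [2] that a tensor-product spline contains monomials of total degree up to $d(q-1)$, while only those of total degree below $q$ contribute to its approximation order. We ask whether the other monomials become useful when the covariates do not fill the cube. If the design points lie on a curve or a manifold that the prior knows nothing about, up to which smoothness does the posterior adapt?

The published results that we know stop at $q$. Lehmann, Maier, Odathuparambil and Reif [8] and Maier [9] show that tensor-product splines retain their approximation order when restricted to a submanifold. Trace finite element methods [12] rest on the same principle. In Bayesian regression on unknown manifolds, Yang and Dunson [19] obtain adaptation for $r\le2$. Tang, Wu, Cheng and Dunson [17] and Rosa and Rousseau [13] reach every $r$, using infinitely smooth kernels and graph Laplacian eigenvectors respectively. These constructions have no fixed order, so our question does not arise for them.

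Our main result is that on a generic arc in dimension $d\ge3$ the answer is exactly

$$q^{d-1}+q-1 .$$

Cubic splines in three variables thus adapt up to smoothness 19 instead of 4. Multilinear splines in five variables, which are not even differentiable, adapt up to smoothness 17 instead of 2. The exponential growth is due to curvature, since along a straight line the splines are piecewise polynomials of degree at most $d(q-1)$.

Two further results accompany this one. We give the exact limit for every analytic arc without straight coordinate projections, away from finitely many points. We also show that on generic manifolds of a fixed dimension $k$ the limit is $q^{d/k+O(1)}$. The positive results hold at the rate $(n/\log n)^{-r/(2r+k)}$ for a geometric prior on $M$. The negative results hold for every prior on $M$.

Some of our tools have known antecedents. For general manifolds we use the partition of unity method of Melenk and Babuška [10], with polynomials in the spare coordinates as local approximants. On arcs we gain $q-1$ further orders. Such an addition of orders is known when the local approximants are modified Taylor polynomials [7, 6]. Ours are not polynomials in the curve parameter, and we obtain the gain from a Volterra equation. Summing square roots of prior weights is a device we take from Walker, Lijoi and Prünster [18]. The main difficulty in the lower bound is that the $d$ families of knots cross the curve at points that can be arbitrarily close. We control this by counting lattice points near a curve.

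Section 2 treats the approximation properties of restricted splines. Section 3 contains two lemmas on the Gaussian spline process. The contraction results and their converses are stated in Sections 4.1 and 4.2, and proved in the rest of Section 4.

## 2. Splines on submanifolds

Throughout, $d,q\ge2$ are fixed, and $\Sigma\subset(0,1)^d$ is a compact $C^\infty$ embedded submanifold of dimension $k\ge 1$, possibly with boundary. An *arc* is the image of an embedding $\gamma:[0,1]\to(0,1)^d$. We identify functions on an arc with functions of the parameter.

We write $\|\cdot\|_\Sigma$ for the supremum norm on $\Sigma$ and $C^r(\Sigma)$ for the Hölder space of order $r>0$. For integer $r$ this consists of the $r$ times continuously differentiable functions. The constants $c,C>0$, and those implied by $\lesssim$, do not depend on the partition size $m$, the sample size $n$, or the spline under consideration.

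### 2.1. Tensor-product splines

Let $\mathcal Q$ be the space of polynomials on $\mathbb R^d$ of degree less than $q$ in each variable. For $I\subset\{1,\dots,d\}$, let $\mathcal Q_I$ consist of those that do *not* depend on the variables $x_I=(x_i)_{i\in I}$. We write $\mathcal Q_i=\mathcal Q_{\{i\}}$, so that $\dim\mathcal Q_i=q^{d-1}$.

Let $\mathcal S_m$ be the $d$-fold tensor product of the space of splines of order $q$ on $[0,1]$ with simple knots at the points $j/m$. On each of the $m^d$ cells of the partition, a spline agrees with an element of $\mathcal Q$. Across a face contained in $\{x_i=y\}$, the two polynomials differ by

$$(x_i-y)^{q-1}p(x),\qquad p\in\mathcal Q_i. \tag{2.1}$$

The B-splines $B^m_j$ are nonnegative and sum to one. Each extends over at most $q$ cells in every direction, and $q^d$ of them are nonzero on a given cell. Let $\mathcal A_m$ be the set of $j$ for which the support of $B_j^m$ meets $\Sigma$. Then $|\mathcal A_m|\lesssim m^k$.

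The B-splines have dual functionals $\lambda_j$ that are tensor products of univariate ones, and $|\lambda_jF|$ is at most $C$ times the supremum of $|F|$ on the support of $B_j^m$ ([14], Theorems 4.41 and 12.5). For $F$ continuous near $\Sigma$ and $m$ large, put

$$T_mF=\sum_{j\in\mathcal A_m}(\lambda_jF)B_j^m .$$

Suppose that, near $x\in\Sigma$, the function $F$ is a polynomial of degree less than $q$ in every variable except $x_i$, and that $\partial_i^{q-1}F$ is Lipschitz. Then $T_m$ acts as the identity in the other variables, and a Taylor expansion in $x_i$ gives

$$|F(x)-T_mF(x)|\lesssim m^{-q}\operatorname*{ess\,sup}_{|y|\le q/m}|\partial_i^qF(x+ye_i)|. \tag{2.2}$$

### 2.2. Free submanifolds

We call $\Sigma$ *free of order $t$ at $x$* if there is a set $I$ of $k$ indices with two properties:

- the variables $x_I$ are local coordinates on $\Sigma$ at $x$;
- in these coordinates, the derivatives of order less than $t$ of $p|_\Sigma$ at $x$ take arbitrary values as $p$ ranges over $\mathcal Q_I$.

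This is an open condition. By using a right inverse, the polynomial $p$ can locally be chosen linear in the prescribed values and continuous in $x$. We call $\Sigma$ *free of order $t$* if the condition holds at all its points.

A property is *generic* if it holds for an open and dense set of embeddings of a given compact manifold, in the $C^\infty$ topology.

**Lemma 2.1.** *(i) If $d\ge3$, a generic curve is free of order $q^{d-1}$. (ii) If $d\ge2k$, a generic $k$-dimensional submanifold is free of order $q^{\lfloor d/k\rfloor-2}$.*

*Proof.* Openness follows from compactness. By Thom's transversality theorem [4], the jets of a dense set of maps of $k$ variables avoid any given algebraic set of codimension greater than $k$. So it suffices to place the jets at which freeness fails in such a set.

(i) Let $\Delta_i$ be the Wronskian of the $q^{d-1}$ monomials of $\mathcal Q_i$ along $\gamma$. It is a polynomial in the jets of the components other than $\gamma_i$. The curve is free wherever some $\gamma_i'\Delta_i$ is nonzero.

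Take the components other than $\gamma_i$ to be $u,u^q,\dots,u^{q^{d-2}}$, in any order. The monomials become $u^l$ with $0\le l<q^{d-1}$, so $\Delta_i\ne0$ at $u=0$. Placing $u^q$ in position $j\neq i$ shows that $\Delta_i$ is not divisible by the variable $\gamma_j'$.

A common irreducible factor of the polynomials $\gamma_i'\Delta_i$ would therefore divide every $\Delta_i$. It could then involve no component of $\gamma$, which is absurd. Hence their common zero set has codimension at least two.

(ii) Put $e=\lfloor d/k\rfloor-2$. A map whose components include

$$u_a\quad(1\le a\le k)\qquad\text{and}\qquad u_a^{q^b}\quad(1\le a\le k,\ 0\le b<e),$$

as $k(e+1)$ separate components, is free of order $q^e$ at the origin. So for every set $S$ of $k(e+1)$ components there is a nonzero polynomial $P_S$ in their jets whose nonvanishing implies freeness. It is a Jacobian times a suitable maximal minor.

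Suppose that the common complex zero set of the $P_S$ has an irreducible component of codimension at most $k$. After deleting at most $k$ of the jet variables, the others are algebraically independent on this component. Since $d-k\ge k(e+1)$, some $P_S$ involves none of the deleted variables. This is a contradiction. □

### 2.3. Approximation properties

Since the prior has standard Gaussian coefficients, we need approximating splines with bounded coefficients. We say that $\Sigma$ has property $(\mathrm A_r)$ if for every $f\in C^r(\Sigma)$ and every $m$ there is a spline $g=\sum_{j\in\mathcal A_m}a_jB_j^m$ with

$$\|f-g\|_\Sigma\le Cm^{-r}\|f\|_{C^r},\qquad \max_j|a_j|\le C\|f\|_{C^r}, \tag{2.3}$$

where $C$ does not depend on $f$ or $m$. Only large $m$ need to be considered. For $r\le q$ the property always holds, by applying $T_m$ to a $C^r$ extension of $f$.

**Lemma 2.2.** *If $\Sigma$ is free of order $t$, then $(\mathrm A_r)$ holds for all $r\le t$.*

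*Proof.* If $\Sigma$ has a boundary, enlarge it slightly and extend $f$. By a partition of unity we may assume that $f$ has compact support in a patch $\Sigma_0$ that is a graph over the variables $x_I$, and on which this set $I$ shows freeness.

Consider the $k$-variate B-splines $b_l(x_I)$. If the support of $b_l$ meets the projection of $\operatorname{supp}f$, pick a point in the intersection. Choose $p_l\in\mathcal Q_I$, of norm at most $C\|f\|_{C^r}$, whose restriction to $\Sigma_0$ has the same derivatives of order less than $r$ as $f$ at that point. For the other $l$ put $p_l=0$.

The function $g=\sum_lb_l(x_I)p_l(x)$ lies in $\mathcal S_m$, because $p_l$ does not depend on $x_I$. It is bounded by $C\|f\|_{C^r}$, and hence so are its coefficients. On $\Sigma_0$,

$$|f-g|\le\sum_lb_l\,|f-p_l|\lesssim m^{-r}\|f\|_{C^r}.$$

Finally, delete from the B-spline expansion of $g$ the terms that vanish on $\Sigma_0$. The remaining terms are supported within distance $C/m$ of $\operatorname{supp}f$, so for large $m$ they vanish on $\Sigma\setminus\Sigma_0$. □

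This argument does not use the approximation order of the splines $b_l$. On an arc, both sources of accuracy can be used at once.

**Lemma 2.3.** *If an arc is free of order $t$, then $(\mathrm A_r)$ holds for all $r\le t+q-1$.*

*Proof.* Put $s=t+q-1$, and first let $f\in C^s$. We construct an extension of $f$ for which the right side of (2.2) is of order $m^{-s}$.

Split $[0,1]$ into finitely many intervals $J_a$, such that one index $i=i(a)$ shows freeness throughout the closure of $J_a$. For $z\in J_a$ choose $G_z\in\mathcal Q_i$, bounded and continuous in $z$, with

$$G_z(\gamma(u))=\frac{(u-z)^{t-1}}{(s-1)!\,\gamma_i'(z)^{q-1}}+O(|u-z|^t).$$

The polynomial $\kappa_z(x)=(x_i-\gamma_i(z))^{q-1}G_z(x)$ belongs to $\mathcal Q$ and satisfies

$$\kappa_z(\gamma(u))=\frac{(u-z)^{s-1}}{(s-1)!}+O(|u-z|^s).$$

At $u=0$, the products $(x_i-\gamma_i(0))^jG$ with $j<q$ and $G\in\mathcal Q_i$ realize every order of vanishing less than $s$. So there is $p_0\in\mathcal Q$, of norm at most $C\|f\|_{C^s}$, such that $f-p_0\circ\gamma$ has vanishing derivatives of order less than $s$ at $0$. We look for $\varphi$ with

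$$f(u)=p_0(\gamma(u))+\int_0^u\varphi(z)\kappa_z(\gamma(u))\,dz. \tag{2.4}$$

Differentiating $s$ times gives the equivalent equation

$$(f-p_0\circ\gamma)^{(s)}(u)=\varphi(u)+\int_0^u\varphi(z)\,\partial_u^s\big[\kappa_z(\gamma(u))\big]\,dz .$$

This is a Volterra equation of the second kind with a bounded kernel. It has a continuous solution with $\|\varphi\|_\infty\lesssim\|f\|_{C^s}$.

With $i=i(a)$, define

$$F_a(x)=\int_{J_a}\varphi(z)\kappa_z(x)\,1\{\gamma_i'(z)(x_i-\gamma_i(z))>0\}\,dz .$$

Fix $\rho>0$ such that, for each $a$, $\gamma_{i(a)}'$ is bounded away from zero within distance $2\rho$ of $J_a$. Near $\gamma(u)$, define $F$ as $p_0$ plus one term for each $a$:

- $F_a$, if $u$ is within distance $\rho$ of $J_a$;
- zero, if $u$ lies further to the left;
- the polynomial $\int_{J_a}\varphi(z)\kappa_z\,dz$, if $u$ lies further to the right.

If the distance from $u$ to $J_a$ is between $\rho/2$ and $2\rho$, the indicator in $F_a$ is identically zero or identically one for $x$ near $\gamma(u)$. The definitions therefore agree where they switch. Since $\gamma$ is an embedding, they give one function $F$ on a neighbourhood of the arc that does not depend on $f$. Its local Lipschitz constant is at most $C\|f\|_{C^s}$, and $F\circ\gamma=f$ by (2.4).

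The polynomial terms are reproduced by $T_m$, and (2.2) applies to each $F_a$. Almost everywhere in $x_i$,

$$\partial_i^qF_a(x)=\frac{(q-1)!\,\varphi(z)\,G_z(x)}{\gamma_i'(z)}\qquad\text{if }x_i=\gamma_i(z),\ z\in J_a,$$

and the derivative is zero if $x_i\notin\gamma_i(J_a)$. Take $x=\gamma(u)+ye_i$, with $|y|\le q/m$ and $u$ within distance $\rho$ of $J_a$. Then $|z-u|\lesssim1/m$. As $G_z$ does not depend on $x_i$, we have $G_z(x)=G_z(\gamma(u))=O(m^{-(t-1)})$. It follows that

$$\|f-T_mF\|_\Sigma\lesssim m^{-s}\|f\|_{C^s},\qquad \max_{j\in\mathcal A_m}|\lambda_jF|\lesssim\|f\|_\Sigma+m^{-1}\|f\|_{C^s}. \tag{2.5}$$

Now let $q<r\le s$, $f\in C^r$ and $s'=\lceil r\rceil$. The arc is also free of order $s'-q+1$, so (2.5) holds with $s'$ in place of $s$. Smoothing at scale $1/m$ with a kernel of high order gives $f_m$ with

$$\|f-f_m\|_\Sigma\lesssim m^{-r}\|f\|_{C^r},\qquad\|f_m\|_{C^{s'}}\lesssim m^{s'-r}\|f\|_{C^r}.$$

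Since $s'-r<1$, applying (2.5) to $f_m$ gives both parts of (2.3). □

## 3. Gaussian random splines on submanifolds

Following [2], let $W^m=\sum_jZ_jB_j^m$, with independent standard Gaussian variables $Z_j$. The process is defined on the whole cube and makes no reference to $\Sigma$.

### 3.1. Small ball probabilities

**Lemma 3.1.** *Suppose that $(\mathrm A_r)$ holds and $w_0\in C^r(\Sigma)$. There are $C,D>0$ such that, whenever $Dm^{-r}\le\varepsilon<1/2$,*

$$\mathbb P(\|W^m-w_0\|_\Sigma\le\varepsilon)\ge\exp\big(-Cm^k\log(1/\varepsilon)\big).$$

*Proof.* Take coefficients $a_j$ as in (2.3), with error at most $\varepsilon/2$. The event occurs if $|Z_j-a_j|\le\varepsilon/2$ for all $j\in\mathcal A_m$. These are $O(m^k)$ independent events. Each has probability at least $c\varepsilon$, because the $a_j$ are bounded. □

### 3.2. The covariance at the design points

Let $X_1,\dots,X_n$ be any points of the cube. Let $\Gamma_m$ be the covariance matrix of $(W^m(X_i))_{i\le n}$, and let $\nu_m$ be the number of cells that contain some $X_i$.

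**Lemma 3.2.** *The matrix $\Gamma_m$ has rank at most $q^d\nu_m$. At least $q^{-d}\nu_m$ of its eigenvalues are greater than or equal to $q^{-d}$.*

*Proof.* At most $q^d\nu_m$ B-splines are nonzero at some design point, which bounds the rank.

Group the cells by their multi-index modulo $q$. Some group has at least $q^{-d}\nu_m$ occupied cells, and we take one design point from each. No B-spline is nonzero at two of these points, so the corresponding principal submatrix is diagonal. Its entries $\sum_jB_j^m(X_i)^2$ are at least $q^{-d}$, by Cauchy–Schwarz. The claim follows by interlacing. □

## 4. Posterior contraction results

We observe

$$Y_i=w_0(X_i)+\sigma\xi_i,\qquad i=1,\dots,n,$$

with fixed design points $X_i\in\Sigma$, known $\sigma>0$ and independent standard Gaussian errors $\xi_i$. We write $\|w\|_n^2=n^{-1}\sum_iw(X_i)^2$. The prior $\Pi$ is the law of $W^M$, where $M$ is independent of the coefficients and $\mathbb P(M=m)=\pi_m$.

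### 4.1. Adaptation to smoothness and dimension

**Theorem 4.1.** *Let $\Sigma$ be free of order $t$. Let $w_0\in C^r(\Sigma)$, where $r\le t+q-1$ if $\Sigma$ is an arc, and $r\le t\vee q$ otherwise. Suppose that, for some $\beta\ge k$,*

$$\pi_m\ge c\exp(-Cm^\beta\log m),\qquad\sum_m\sqrt{\pi_m}<\infty. \tag{4.1}$$

*Put $\varepsilon_n=(n/\log n)^{-r/(2r+\beta)}$. Then for any design in $\Sigma$ and $R$ large enough,*

$$\mathbb E_0\,\Pi\big(w:\|w-w_0\|_n>R\varepsilon_n\mid Y_1,\dots,Y_n\big)\to0 .$$

The weights $\pi_m\propto\exp(-m^d\log m)$, which give the best rate in [2], satisfy (4.1) with $\beta=d$. So that rate persists for $r$ far above $q$. A geometric distribution, or $\pi_m\propto m^{-3}$, satisfies (4.1) with $\beta=k$ for every $k$. Such a prior attains the $k$-variate minimax rate [16], up to a logarithm, without knowledge of $k$.

The gain is not specific to regression. Let $\pi_m\propto\exp(-m^\beta\log m)$ with $\beta\ge k$. Let $U_n$ consist of the restrictions to $\Sigma$ of splines with $m\le A\varepsilon_n^{-1/r}$ and coefficients bounded by $n$. Lemma 3.1, a union bound over $\mathcal A_m$ and a grid on the coefficients give, respectively,

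$$\mathbb P(\|W^M-w_0\|_\Sigma\le\varepsilon_n)\ge e^{-Cn\varepsilon_n^2},\qquad \mathbb P(W^M|_\Sigma\notin U_n)\le e^{-C'n\varepsilon_n^2},$$

$$\log N(\varepsilon_n,U_n,\|\cdot\|_\Sigma)\lesssim n\varepsilon_n^2 .$$

Here $C'$ can be made as large as we like by increasing $A$. These are the conditions, going back to [3], from which rates for density estimation and classification are derived in [2].

### 4.2. The limit of adaptation

For lower bounds the design must cover $\Sigma$. We call it *evenly spread* if, for large $n$, every ball in $\Sigma$ of radius $h\in[(\log^2n/n)^{1/k},1]$ contains at least $cnh^k$ design points. Regular grids have this property. So does almost every sample from a density on $\Sigma$ that is bounded away from zero.

The conclusions below have the following form. There is $c>0$ such that for all large $n$, *all weights $(\pi_m)$ and all values of the observations*,

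$$\Pi\big(w:\|w-w_0\|_n\le cn^{-r'/(2r'+k)}\mid Y_1,\dots,Y_n\big)\le\exp\big(-cn^{k/(2r'+k)}\big). \tag{4.2}$$

**Theorem 4.2.** *Let $\Sigma$ be a curve with an evenly spread design. Suppose that at some point*

$$\gamma_i'\gamma_j''-\gamma_j'\gamma_i''\ne0\qquad\text{for all }i\ne j. \tag{4.3}$$

*Put*

$$s(\Sigma)=q-1+\max_i\,\dim\big(\mathcal Q_i|_\Sigma\big). \tag{4.4}$$

*Then for every $r>s(\Sigma)$ there are $w_0\in C^r(\Sigma)$ and $r'<r$ for which (4.2) holds, with $k=1$.*

**Theorem 4.3.** *Let $\Sigma$ have dimension $k$ and an evenly spread design. Let $r'$ be the least integer with $\binom{r'+k}{k}>q^d$. Then (4.2) holds for some $w_0\in C^\infty(\Sigma)$.*

We say that the prior *adapts to smoothness $r$* if, at every $w_0\in C^r(\Sigma)$, the posterior contracts at the rate $n^{-r/(2r+k)}$ times a power of $\log n$.

**Corollary 4.4.** *Let $M$ be geometric and let the design be evenly spread.*

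*(i) On a generic arc in dimension $d\ge3$, the prior adapts to smoothness $r$ if and only if $r\le q^{d-1}+q-1$.*

*(ii) Consider an analytic arc none of whose projections on the coordinate planes lies in a line. There is a finite set such that, on every subarc $\Sigma$ avoiding it, the prior adapts to smoothness $r$ if and only if $r\le s(\Sigma)$.*

*(iii) On a generic manifold of dimension $k\le d/2$, the prior adapts to every $r\le q^{\lfloor d/k\rfloor-2}$ and to no $r>(k!\,q^d)^{1/k}$.*

*In each case the negative statement holds for every distribution of $M$.*

*Proof.* For (i), combine Lemma 2.1 with Theorems 4.1 and 4.2. Condition (4.3) is generic, and $s(\Sigma)\le q^{d-1}+q-1$.

For (ii), recall that linearly independent analytic functions have a Wronskian with finitely many zeros. Thus (4.3) fails at only finitely many points. Let $i$ attain the maximum $t$ in (4.4), which is the same for all subarcs. The arc is free of order $t$ wherever $\gamma_i'$ and the Wronskian of a basis of $\mathcal Q_i|_\Sigma$ are nonzero. Now apply the same two theorems.

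For (iii), use Lemma 2.1 and Theorems 4.1 and 4.3, and note that $(r')^k/k!\le\binom{r'-1+k}{k}\le q^d$. □

As an example, take $\gamma(u)=(2^{-u},3^{-u},5^{-u},\dots)$ for $1\le u\le2$, with the first $d$ primes. The monomials restrict to distinct exponentials, whose Wronskian never vanishes. So the limit is $q^{d-1}+q-1$ for all $d,q\ge2$. Algebraic relations lower it. On the twisted cubic $(u,u^2,u^3)$, $1/4\le u\le3/4$, the maximum in (4.4) is the number $5q-6$ of integers $2a+3b$ with $0\le a,b<q$. The limit there is $6q-7$.

The proof of Theorem 4.1 uses freeness only through $(\mathrm A_r)$. In cases (i) and (ii), the range in Lemma 2.3 is therefore also sharp as a statement about approximation.

We have not determined the exact limit for $k\ge2$. For generic closed curves with $d\ge3$, our results place it between $q^{d-1}$ and $q^{d-1}+q-1$. The constants in Section 2 depend on the conditioning of the freeness condition, and they may be large.

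### 4.3. Proof of Theorem 4.1

For a function $w$, put $\theta=((w-w_0)(X_i)/\sigma)_{i\le n}$. The likelihood ratio of $w$ to $w_0$ is $\exp(\langle\xi,\theta\rangle-|\theta|^2/2)$. Let $T=n\varepsilon_n^2/\sigma^2$.

#### 4.3.1. The denominator

Property $(\mathrm A_r)$ holds by Section 2.3. Use Lemma 3.1 and (4.1), with $m$ a large multiple of $\varepsilon_n^{-1/r}$. This gives $\Pi(|\theta|^2\le T)\ge e^{-CT}$.

Let $\bar\theta$ be the prior mean of $\theta$ given this event. By Jensen's inequality, the prior integral of the likelihood ratio is at least $\exp(-CT+\langle\xi,\bar\theta\rangle-T/2)$. Since $|\bar\theta|^2\le T$, this exceeds $e^{-(C+1)T}$ on an event $\Omega_n$ whose probability tends to one.

#### 4.3.2. The numerator

Let $V_m$ be the integral of the likelihood ratio over $\{|\theta|^2>R^2T\}$, with respect to the law of $W^m$. We bound $\mathbb E_0\sqrt{V_m}$ in two ways.

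First drop the restriction on $\theta$. What remains is the Hellinger affinity between $N(0,\sigma^2I+\Gamma_m)$ and the true law of the data. If $\zeta_j$ are the eigenvalues of $\Gamma_m/\sigma^2$, then by Lemma 3.2

$$\mathbb E_0\sqrt{V_m}\le\prod_j\Big(\frac{2\sqrt{1+\zeta_j}}{2+\zeta_j}\Big)^{1/2}\le e^{-c\nu_m}. \tag{4.5}$$

Second, let $P$ be the orthogonal projection on the range of $\Gamma_m$. Under the law of $W^m$, the vector $\theta_\perp=(I-P)\theta$ is constant. Maximizing over $P\theta$, we find

$$V_m\le e^{-R^2T/8}\sup_\theta e^{\langle\xi,\theta\rangle-3|\theta|^2/8}=\exp\Big(-\tfrac18R^2T+\tfrac23|P\xi|^2+\langle\xi,\theta_\perp\rangle-\tfrac38|\theta_\perp|^2\Big).$$

The two random terms are independent. We have $\mathbb E_0e^{|P\xi|^2/3}=3^{\operatorname{rank}P/2}$ and $\mathbb E_0e^{\langle\xi,\theta_\perp\rangle/2}=e^{|\theta_\perp|^2/8}$. Hence, by Lemma 3.2,

$$\mathbb E_0\sqrt{V_m}\le e^{-R^2T/16}\,3^{q^d\nu_m/2}. \tag{4.6}$$

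Use (4.6) if $3^{q^d\nu_m/2}\le e^{R^2T/32}$, and (4.5) otherwise. This gives $\mathbb E_0\sqrt{V_m}\le e^{-c'R^2T}$ for all $m$, with $c'$ independent of $R$. A probability is bounded by its square root, so

$$\mathbb E_0\big[\Pi(|\theta|^2>R^2T\mid Y_1,\dots,Y_n)1_{\Omega_n}\big]\le e^{(C+1)T/2-c'R^2T}\sum_m\sqrt{\pi_m}.$$

For large $R$ this tends to zero. □

### 4.4. Two lemmas for the lower bounds

The first lemma reduces (4.2) to a question of approximation.

**Lemma 4.5.** *Let the design be evenly spread and put $\bar m=n^{1/(2r'+k)}$. Suppose that, for large $n$, we have $\|w_0-g\|_n\gtrsim\bar m^{-r'}$ for all $m\le\bar m$ and $g\in\mathcal S_m$. Then (4.2) holds.*

*Proof.* It suffices to prove the bound conditionally on $M=m$, uniformly in $m$. For $m\le\bar m$ and small $c$, the conditional probability is zero.

There are $\gtrsim\bar m^k$ design points at mutual distances greater than $\sqrt d/\bar m$. So $\nu_m\gtrsim\bar m^k$ for every $m>\bar m$. Given $M=m$, the posterior law of $(w(X_i))_{i\le n}$ is Gaussian with covariance $\sigma^2\Gamma_m(\sigma^2I+\Gamma_m)^{-1}$. By Lemma 3.2, some number $\nu\gtrsim\bar m^k$ of its eigenvalues are bounded away from zero.

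The event in (4.2) is $n\|w-w_0\|_n^2\le c^2\bar m^k$. For small $c$, Anderson's inequality bounds its probability by $\mathbb P(\chi^2_\nu\le\nu/2)\le e^{-\nu/16}$. □

The second lemma is a form of the classical Wronskian criterion for linear dependence.

**Lemma 4.6.** *Let $V$ be a finite-dimensional space of smooth functions on an open subset of $\mathbb R^k$, containing the constants. There are a closed ball $\Lambda$ and an integer $K$ such that, at every $z\in\Lambda$, an element of $V|_\Lambda$ is determined by its derivatives of order at most $K$. If $k=1$, we can take $K=\dim(V|_\Lambda)-1$.*

*Proof.* The rank of the map $v\mapsto(\partial^\alpha v(z))_{|\alpha|\le j}$ is lower semicontinuous in $z$. So on some ball it is constant in $z$ for each $j\le\dim V$. Let $K$ be the first $j$ for which the maps of order $j$ and $j+1$ have the same rank, and hence the same kernel.

Let $z\mapsto v_z$ be a smooth section of this kernel. Differentiating the identities $(\partial^\alpha v_z)(z)=0$, $|\alpha|\le K$, shows that the derivatives of $v_z$ with respect to $z$ also lie in the kernel. The kernel is therefore independent of $z$, and its elements vanish on the ball. If $k=1$, the rank starts at one and grows by one at each step up to $K$. □

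The conclusion remains true on smaller balls. By compactness, the derivatives at $z$ control any norm on $V|_\Lambda$, uniformly in $z$.

### 4.5. Proof of Theorem 4.2

#### 4.5.1. Local form of a spline on the curve

By (4.3) and Lemma 4.6 there is a compact parameter interval $\Lambda$ with the following properties. No $\gamma_i'$ vanishes on $\Lambda$, and (4.3) holds throughout. Moreover, the restrictions $U$ of $\mathcal Q$ and $U_i$ of $\mathcal Q_i$ to $\gamma(\Lambda)$ have bases with nonvanishing Wronskians.

Put $N=\dim U$ and $s=q-1+\max_i\dim U_i$. Then $s\le s(\Sigma)<r$. Also $s\le N$, because $U$ realizes every order of vanishing less than $s$, as in the proof of Lemma 2.3. The space $U$ is the kernel of an operator with smooth coefficients,

$$\mathcal Dv=v^{(N)}+\sum_{j<N}b_jv^{(j)} .$$

Call $\tau\in\Lambda$ an *$i$-knot* if $m\gamma_i(\tau)\in\mathbb Z$. Between consecutive knots, a spline $g\in\mathcal S_m$ agrees on the curve with an element of $U$.

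Suppose that $\tau$ is an $i$-knot for exactly one $i$. By (2.1), the elements on its two sides differ by $v=(\gamma_i-\gamma_i(\tau))^{q-1}y$, with $y\in U_i$. The derivatives of $v$ at $\tau$ of order less than $s$ determine those of $y$ of order less than $\dim U_i$. They do so through a triangular system whose diagonal is bounded away from zero. These derivatives determine $y$ in turn. Hence, uniformly in $\tau$,

$$\max_{j<N}|v^{(j)}(\tau)|\lesssim\max_{j<s}|v^{(j)}(\tau)|. \tag{4.7}$$

On a short interval, (4.7) will force the $s$th derivative of a good approximant to be nearly continuous. That derivative then gains almost nothing from the knots. The next lemma makes this precise.

**Lemma 4.7.** *Put $\eta=1/(3N+2)$. Let positive numbers $\bar m\le n^{1/3}$, $\ell$, $A$ and a function $f\in C^N(\Lambda)$ depend on $n$, in such a way that $L=\bar m\ell$ satisfies $L\to\infty$ and $L\le\ell^{-\eta}$. Suppose that*

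$$A\le|\mathcal Df|\le3A$$

*on each of $\gtrsim1/\ell$ disjoint subintervals of $\Lambda$ of length $\ell$. Then for large $n$, all $m\le\bar m$ and all $g\in\mathcal S_m$,*

$$\|f-g\|_n\gtrsim A\,\ell^{N-s}\,\bar m^{-s},$$

*where only the design points in $\gamma(\Lambda)$ are counted.*

We call these subintervals *windows*. The lemma is proved in the next two subsections.

#### 4.5.2. Separation of the knots

Put $\delta=\ell L^{-3}$. Distinct $i$-knots with the same $i$ are at distance $\gtrsim\ell/L$, which exceeds $\delta$ for large $n$. In particular, a window contains $O(L)$ knots.

Call a window *bad* if, for some $i\ne j$, it contains an $i$-knot and a $j$-knot at distance less than $\delta$, possibly zero. Let $\psi=\gamma_j\circ\gamma_i^{-1}$. By (4.3), $|\psi''|$ is bounded away from zero and infinity. The $i$-knot in a bad window corresponds to an integer $a\in m\gamma_i(\Lambda)$ for which $m\psi(a/m)$ is within $Cm\delta$ of an integer.

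We count these $a$ with two classical estimates. The Erdős–Turán inequality ([11], Chapter 1) concerns $P$ real numbers $\vartheta_a$ and an interval of length $\alpha$ modulo one. For every $H\in\mathbb N$, it bounds the number of $\vartheta_a$ in the interval by

$$P\alpha+C\frac PH+C\sum_{h\le H}\frac1h\Big|\sum_ae^{2\pi\mathrm ih\vartheta_a}\Big| .$$

Van der Corput's estimate ([5], Theorem 2.2) applies to a function $\Phi$ with $|\Phi''|\asymp\lambda$ on an interval of length $O(m)$. It bounds the sum of $e^{2\pi\mathrm i\Phi(a)}$ over the integers in that interval by $C(m\lambda^{1/2}+\lambda^{-1/2})$.

For $\Phi(a)=hm\psi(a/m)$ we have $\lambda\asymp h/m$, so the sum is $O(\sqrt{hm})$. Taking $H=\lceil m^{1/3}\rceil$, we find that the number of bad windows is at most a multiple of

$$m^2\delta+m^{2/3}\le\frac1{\ell L}+\ell^{-2(1+\eta)/3}=o(1/\ell).$$

So for every $m\le\bar m$ there are $\gtrsim1/\ell$ windows that are not bad.

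#### 4.5.3. The error on a window

Fix a window $[u_0,u_0+\ell]$ that is not bad. For $y\in[0,1]$ put

$$E(y)=\frac{(f-g)(u_0+\ell y)}{A\ell^N},\qquad H(y)=\frac{\mathcal Df(u_0+\ell y)}{A}.$$

Then $1\le|H|\le3$. The knots cut $[0,1]$ into $O(L)$ pieces. We discard the first or last piece if it is shorter than $L^{-3}$, so that all remaining pieces have length at least $L^{-3}$. On each piece $\mathcal Dg=0$, and therefore

$$|E^{(N)}-H|\lesssim\ell\max_{j<N}|E^{(j)}|. \tag{4.8}$$

We claim that there are disjoint intervals $I_1,I_2,\ldots\subset[0,1]$, each of length $\gtrsim L^{-3}$, such that

$$\sum_l|I_l|\,\inf_{I_l}E^2\gtrsim L^{-2s}. \tag{4.9}$$

For a piece $I$, put $\mu_I=\max_{j<N}|I|^j\sup_I|E^{(j)}|$.

*Case 1: $\mu_I\ge L^2$ for some piece $I$.* Let $p$ be the Taylor polynomial of $E$ of degree $N-1$ at the midpoint of $I$. By (4.8), for $j<N$,

$$|I|^j\sup_I|E^{(j)}-p^{(j)}|\le|I|^N\sup_I|E^{(N)}|\le3+C\ell\mu_I=o(\mu_I).$$

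Markov's inequality for polynomials gives $\sup_I|p|\gtrsim\mu_I$. It also shows that $|p|\gtrsim\mu_I$ on a subinterval of length $\gtrsim|I|$. On this subinterval $|E|\gtrsim L^2$, which is more than (4.9) requires.

*Case 2: $\mu_I<L^2$ for all pieces.* Then $|E^{(j)}|\le L^{3N}$ for all $j<N$. At a knot $\tau$ between two pieces, the jump of $E^{(j)}$ has size $\ell^{j-N}|v^{(j)}(\tau)|/A$, with $v$ as in (4.7). Hence

$$\max_{j<s}|v^{(j)}(\tau)|\le2AL^{3N}\ell^{N-s+1}.$$

By (4.7), the jumps of $E^{(j)}$ for $s\le j<N$ are $O(\ell L^{3N})$. By (4.8), also $E^{(N)}=H+O(\ell L^{3N})$ between the knots.

Let $\Psi$ solve $\Psi^{(N-s)}=H$, with the same initial values as $E^{(s)}$ at the left end of the first piece. If $N=s$, this means $\Psi=H$. Integrating $N-s$ times and adding up the $O(L)$ jumps, we find that away from the knots

$$|E^{(s)}-\Psi|\lesssim\ell L^{3N+1}\le\ell^{\eta}\to0. \tag{4.10}$$

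We now use an elementary fact twice. If $\phi\in C^j(I)$ and $|\phi^{(j)}|\ge a$ on an interval $I$, then $|\phi|\ge c_ja|I|^j$ on a subinterval of length $4^{-j}|I|$. For $j=1$, the first or the last quarter of $I$ will do, and the general case follows by induction.

Apply this fact to $\Psi$, with $j=N-s$. By (4.10), there is an interval $J$ of length $\gtrsim1$ on which $|E^{(s)}|\gtrsim1$ away from the knots. The knots cut $J$ into $O(L)$ parts. For small $c$, the parts of length at least $c/L$ cover half of $J$.

Next apply the fact to $E$ on each of these parts, with $j=s$. It gives a subinterval of proportional length on which $|E|\gtrsim L^{-s}$. These subintervals have total length $\gtrsim1$, which proves (4.9).

On the original scale, the intervals in (4.9) have length $\gtrsim\delta\ge\ell^2\ge\bar m^{-2}\ge n^{-2/3}$. Since the design is evenly spread, the interval corresponding to $I_l$ contains $\gtrsim n\ell|I_l|$ design points. So the window contributes $\gtrsim\ell(A\ell^NL^{-s})^2$ to $\|f-g\|_n^2$. Summing over the windows that are not bad proves Lemma 4.7. □

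#### 4.5.4. Construction of the regression function

It suffices to define $w_0$ on $\Lambda$, since it then extends to an element of $C^r(\Sigma)$. In both cases below $r'\ge s\ge2$. Thus $\bar m=n^{1/(2r'+1)}$ satisfies $\bar m\le n^{1/3}$.

Suppose first that $r\ge N$. Let $w_0$ be a smooth solution of $\mathcal Dw_0=1$, and put

$$r'=s+\frac{N-s}{1+\eta}.$$

If $N>s$ then $r'<N\le r$, and if $N=s$ then $r'=s<r$. Lemma 4.7, with $A=1$ and $\ell=\bar m^{-1/(1+\eta)}$, gives $\|w_0-g\|_n\gtrsim\bar m^{-r'}$ for all $m\le \bar m$ and $g\in\mathcal S_m$. Lemma 4.5 now applies.

Suppose next that $s<r<N$, and put $a=1+\eta/2$. Since $r>s$, we have $r-s+sa<ar$. So there is $b>1$ with

$$ab\le1+\eta,\qquad r-s+sab<ar. \tag{4.11}$$

Fix $r'$ with $s+(r-s)/b<r'<r$. Put $\omega_l=2^{a^l}$ and

$$w_0(u)=\sum_{l\ge1}l^{-2}\omega_l^{-r}\cos(\omega_lu).$$

The series converges absolutely in $C^r$.

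For large $n$, choose $l$ with $\omega_l^b\le\bar m<\omega_{l+1}^b=\omega_l^{ab}$, and let $f$ be the $l$th partial sum. Since $r<N$, the last term dominates $\mathcal Df$. Uniformly on $\Lambda$,

$$\mathcal Df(u)=l^{-2}\omega_l^{N-r}\big(\cos(\omega_lu+N\pi/2)+o(1)\big).$$

Take windows of length $\ell=1/\omega_l$ centred at the extrema of this cosine, and let $A=l^{-2}\omega_l^{N-r}/2$. Then $\omega_l^{b-1}\le L\le\omega_l^\eta$, so Lemma 4.7 gives

$$\|f-g\|_n\gtrsim l^{-2}\omega_l^{s-r}\bar m^{-s}\ge l^{-2}\omega_l^{-(r-s+sab)} .$$

The remainder $w_0-f$ is $O(\omega_l^{-ar})$, which is negligible by (4.11). Since $\omega_l\le\bar m^{1/b}$ and $l=O(\log\log\bar m)$, we conclude that

$$\|w_0-g\|_n\gtrsim l^{-2}\,\bar m^{-s-(r-s)/b}\gtrsim\bar m^{-r'}$$

for all $m\le\bar m$ and $g\in\mathcal S_m$. Lemma 4.5 completes the proof. □

### 4.6. Proof of Theorem 4.3

Work in a coordinate ball $\Lambda$ of $\Sigma$ on which the map $p\mapsto(\partial^\alpha(p|_\Sigma)(z))_{|\alpha|\le r'}$, defined on $\mathcal Q$, has constant rank. The map is not onto, because $\binom{r'+k}{k}>\dim\mathcal Q$. Choose a smooth $w_0$ whose derivatives at the centre lie outside the image. After shrinking $\Lambda$,

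$$\max_{|\alpha|\le r'}|\partial^\alpha(w_0-p|_\Sigma)(z)|\gtrsim1\qquad\text{for all }z\in\Lambda,\ p\in\mathcal Q. \tag{4.12}$$

Shrink $\Lambda$ further, so that Lemma 4.6 holds for $V=\mathcal Q|_\Sigma+\mathbb Rw_0$ with some $K\ge r'$. We can also arrange that each coordinate function $x_i$ is either constant on $\Lambda$ or has nonvanishing gradient there.

Let $v=w_0-p|_\Sigma$, and consider a ball in $\Lambda$ with centre $z$ and small radius $h$. Put

$$\mu=\max_{|\alpha|\le K}h^{|\alpha|}|\partial^\alpha v(z)|.$$

By (4.12), $\mu\gtrsim h^{r'}$. By Lemma 4.6, $\|v\|_{C^{K+1}(\Lambda)}\lesssim h^{-K}\mu$. On the ball, $v$ is therefore within $O(h\mu)$ of its Taylor polynomial of degree $K$. By equivalence of norms on polynomials, $|v|\gtrsim\mu\gtrsim h^{r'}$ on a sub-ball of radius $\gtrsim h$.

Now let $m\le\bar m=n^{1/(2r'+k)}$ and $h=c_0/\bar m$. If the ball of radius $h$ about $z$ meets two cells, then some nonconstant coordinate $x_i(z)$ is within $Ch$ of $\mathbb Z/m$. The set of such $z$ has measure $O(mh)=O(c_0)$. So for small $c_0$ there are $\gtrsim h^{-k}$ disjoint balls of radius $h$ in $\Lambda$, each lying in a single cell.

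On each of these balls, a spline $g\in\mathcal S_m$ agrees with some $p\in\mathcal Q$. Each ball therefore contains $\gtrsim nh^k$ design points at which $|w_0-g|\gtrsim h^{r'}$. It follows that $\|w_0-g\|_n\gtrsim\bar m^{-r'}$, and Lemma 4.5 gives (4.2). □
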